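# Gradient Descent from Gaussian Initialization Finds Global Minima of Deep Neural Networks with Asymptotically One Parameter per Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that fits $n$ samples with $m_y$ real outputs needs at least $N=nm_y$ parameters. We prove that this number is asymptotically sufficient for gradient descent. For every fixed depth of at least four hidden layers and every fixed confidence level, there is a fully connected softplus network with $N+m_x+O(N^{2/3})$ parameters, where $m_x$ is the input dimension, on which gradient descent converges to zero squared loss for every separated dataset. The initial weights are independent Gaussians. The per-coordinate learning rates are nonnegative, constant in time, and chosen before the data are seen. This replaces the unspecified constant and the logarithmic factors in a theorem of Kawaguchi and Huang by the optimal leading constant $1$. For the wider class of activations and losses in their theorem, we show that $N+2n+m_x+2H-5$ parameters suffice with $H$ hidden layers, which is optimal within a factor of four.

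## I. Introduction

Fitting $n$ samples with targets in $\mathbb R^{m_y}$ means solving $N=nm_y$ equations, so a smooth network needs at least $N$ parameters. Results on *expressivity* come close to this count. For example, about $2n$ parameters suffice for generic data with scalar targets [1], [2]. *Trainability* asks for more: gradient descent must find the solution from a random starting point.

Early trainability results for deep networks required a number of parameters given by a high-degree polynomial in $n$ [3], [4]. Kawaguchi and Huang [5] reduced this to a nearly linear number. They allow a fixed learning rate for each coordinate, and their proof uses this freedom to train the output layer on top of a frozen hidden layer of width $n$. Later results for deterministic data also use a layer of width $n$ [6]–[8]. For random inputs, $n\,\mathrm{polylog}(n)$ parameters suffice without such a layer [9], [10]. Zhang et al. [2] use about $2n$ parameters with a mirrored initialization, but their guarantee concerns the stationary points of a constrained problem. Table I compares the closest results.

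**Table I.** Numbers of parameters that ensure trainability. Here $\Lambda_0=\log(Hn^2/\delta)$, and $\delta$ is the failure probability.

| Reference | Parameters | Setting |
|---|---|---|
| [5] | $O(N+(n+m_xH^2+H^5\Lambda_0)\Lambda_0)$ | Gaussian initialization |
| [7] | at least $N+2n$ | ReLU, condition on the initial weights |
| [8] | $N+nm_x+m_x^2H$ | softplus, two-phase algorithm |
| [10] | $n\,\mathrm{polylog}(n)$ | $m_y=1$, random inputs, tailored initialization |
| Theorem 2 | $N+2n+m_x+2H-5$ | setting of [5] |
| **Theorem 1** | $N+m_x+2H+O_\delta(N^{2/3})$ | softplus, $H\ge4$, Gaussian initialization |

A constant factor remains between these earlier results and the lower bound. With scalar outputs, any hidden layer of width $n$ already accounts for $3n$ parameters. To approach $n$, gradient descent must fit almost all labels through hidden weights, and it must solve this nonconvex problem with almost no spare parameters.

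In this paper, we show that it can do so, using the network model, initialization and algorithm of [5]. We choose the learning rates so that a few auxiliary neurons become very active and then switch themselves off, all within three steps. This burst leaves the rest of the network in a state from which gradient descent solves a square system of $N$ equations in $N$ weights.

## II. Preliminaries

We use the model of [5]. With $x^{(0)}=x\in\mathbb R^{m_x}$, a network with hidden widths $m_1,\dots,m_H$ computes
$$
x^{(l)}=m_l^{-1/2}\,\sigma(W^{(l)}x^{(l-1)}+b^{(l)}),\qquad f(x,\theta)=W^{(H+1)}x^{(H)}+b^{(H+1)}.
$$
The vector $\theta\in\mathbb R^d$ lists all weights and biases of these fully connected layers. The coordinates of $\theta^0$ are independent, with law $\mathcal N(0,c_w)$ for weights and $\mathcal N(0,c_b)$ for biases, where $c_w,c_b>0$. The objective and the algorithm are
$$
J(\theta)=\frac1n\sum_{i=1}^n\ell(f(x_i,\theta),y_i),\qquad \theta^{t+1}=\theta^t-\eta\odot\nabla J(\theta^t),
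$$
where $\eta\in\mathbb R^d$ and $\odot$ is the entrywise product. Throughout, $n,m_x\ge2$ and $\delta\in(0,1)$.

The first two assumptions are those of [5].

**Assumption 1** (Convex loss). Each $\ell(\cdot,y_i)$ is nonnegative and convex, and has a $\zeta$-Lipschitz gradient.

**Assumption 2** (Analytic activation). The function $\sigma$ is real analytic, nonconstant, increasing, $1$-Lipschitz and bounded below.

Such a $\sigma$ is strictly increasing and is not a polynomial. Each of its derivatives has countably many zeros, so we may fix $z_*\in\mathbb R$ with $\sigma^{(q)}(z_*)\ne0$ for all $q\ge0$.

Our main theorem concerns the following special case, which includes the squared loss.

**Assumption 3** (Softplus and strongly convex loss). The activation is $\sigma(z)=\kappa^{-1}\ln(1+e^{\kappa z})$ with $\kappa>0$. The loss is $\ell(\hat y,y)=\sum_{a=1}^{m_y}\ell_a(\hat y_a,y)$. Each $\ell_a(\cdot,y)$ is $\mu$-strongly convex, has a $\zeta$-Lipschitz derivative, and attains its minimum value $0$ at $y_a$.

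Under Assumption 3,
$$
\mu\le\frac{\partial_a\ell(\hat y,y)}{\hat y_a-y_a}\le\zeta\quad(\hat y_a\ne y_a),\qquad \frac\mu2\|\hat y-y\|^2\le\ell(\hat y,y)\le\frac\zeta2\|\hat y-y\|^2. \tag{1}
$$

## III. Main Trainability Results

### A. Problem formalization

Let $\mathcal S_n$ be the set of datasets of size $n$ with $\|x_i\|=1$ and $y_i\in[-1,1]^{m_y}$. Let $\mathcal S_{n,\gamma}$ be the compact subset on which $\|x_i-x_j\|\ge\gamma$ for all $i\neq j$. A separation constant of this kind also appears in the proof in [5].

**Definition 1** (Probable trainability [5]). We write $\mathcal P_{n,H,\delta}(d)=\mathrm{true}$ if, for each $\zeta>0$, some architecture with $H$ hidden layers and at most $d$ parameters, and some $\eta$, have the following property. Take any $S\in\mathcal S_n$ and any loss satisfying Assumption 1 whose empirical risk attains a minimum $J^*$ over all functions. Then there is a $c_\theta$ such that, for every $\epsilon>0$, with probability at least $1-\delta$, some $t=O(c_r\zeta/\epsilon)$ satisfies
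$$
J(\theta^t)\le J^*+\epsilon,\qquad \|\theta^t\|^2\le c_\theta .
$$
Here $c_r$ is the maximum, over the layers, of the squared distance from the initial value of a layer to its set of optimal values when the other layers stay at initialization.

The architecture and the learning rates are thus fixed before the dataset. We keep this order of quantifiers in both theorems.

### B. Analysis

The following theorem shows that the leading constant of trainability is $1$.

**Theorem 1.** *Let $H\ge3$ and $\gamma>0$, and fix $\kappa,\mu,\zeta$. Put $r=1$ if $H\ge4$ and $r=m_x$ if $H=3$. There are a softplus network with $H$ hidden layers and*
$$
d\le N+m_x+2H+\mathfrak c\,\big((r+\log(1/\delta))\,N\big)^{2/3} \tag{2}
$$
*parameters, a vector $\eta\in[0,\infty)^d$, and a number $K<\infty$ with the following property. For every $S\in\mathcal S_{n,\gamma}$ and every loss satisfying Assumption 3, with probability at least $1-\delta$,*
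$$
\|\theta^t\|\le K\quad\text{and}\quad J(\theta^t)\le Ke^{-t/K}\qquad\text{for all }t\ge0,
$$
*and $\theta^t$ converges to a point with $J=0$. The constant $\mathfrak c$ is universal, and the architecture depends only on $n,m_x,m_y,H,\delta$.*

For the full class of activations and losses in [5], an elementary refinement of their argument removes all logarithms and all higher powers of $H$.

**Theorem 2.** *Under Assumption 2, for every $H\ge2$, we have $\mathcal P_{n,H,\delta}(d)=\mathrm{true}$ whenever*
$$
d\ge N+2n+m_x+2H-5 .
$$
*The constant in $t=O(c_r\zeta/\epsilon)$ depends only on $\sigma,c_w,c_b,H,\delta$. If $\sigma$ is bounded, it depends only on $\sigma$.*

The next proposition gives the corresponding lower bounds. The inequality $d\ge N$ is already in [5].

**Proposition 1.** *Let $H\ge2$. Suppose that an architecture and a vector $\eta$ satisfy, for the squared loss, either the property in Definition 1 or the property in Theorem 1 with $\mathcal S_{n,\gamma}\ne\emptyset$.*

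1. *We have $d\ge\max\{N,\,m_x+2H\}$.*
2. *In the second case, if $\gamma\le2\sin(\pi/n)$, then $d\ge N+m_x-2$.*
3. *If $\eta$ vanishes on the hidden layers, then $d\ge N+2n+m_x+2H-5$.*

Hence, for fixed $m_x$, $H\ge3$ and $\delta$, the smallest trainable size in the setting of Theorem 1 is $(1+o(1))N$ as $N\to\infty$. For fixed $H\ge4$ and $\delta$, and $\gamma\le 2\sin(\pi/n)$, it is $(1+o(1))(N+m_x)$ uniformly in $m_x$.

Theorem 2 is optimal within a factor of four. It is exactly optimal among methods that freeze the hidden layers, so Theorem 1 cannot be obtained by the method of [5].

**Remark 1.** These results concern the number of parameters. The learning rates in Theorem 1 vary greatly between coordinates, and $\eta$ and $K$ depend on all the fixed quantities, including $n$ and $\gamma$. We claim no polynomial bound on $K$. Likewise, no such bound on $c_r$ is given in [5].

## IV. Proofs of Trainability

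Several ingredients have precedents.

- As in [5], we use the fact that a real analytic function on $\mathbb R^d$ that is not identically zero has a zero set of measure zero [11].
- Combining a large output scale, a small unscaled output and a nonsingular Jacobian is the principle of lazy training [12]. It is used at small sizes in [2], [10], where the initialization is arranged to cancel the output.
- Taylor expansions are used to compute Jacobian ranks in [1].
- A single large gradient step is used for memorization in [9]. Gradient descent is made to execute a prescribed computation, from designed weights, in [13].

Here the large scale and the cancellation must both be produced by gradient descent, starting from independent Gaussian weights.

We begin with two simple lemmas. The first turns an almost sure statement into a bound that is uniform over datasets.

**Lemma 1.** *Let $\Delta:\mathcal S_{n,\gamma}\times\mathbb R^d\to\mathbb R$ be continuous, with $\Delta(S,\theta^0)\ne0$ almost surely for each $S$. Then $\sup_S\mathbb P(|\Delta(S,\theta^0)|\le\tau)\to0$ as $\tau\downarrow0$.*

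*Proof.* The probability is at most $\mathbb E\min\{1,(2-|\Delta|/\tau)_+\}$. This expectation is continuous in $S$ and decreases to $0$ as $\tau\downarrow0$. By Dini's theorem, the convergence is uniform. ∎

Call the network with $m_1=\dots=m_{H-1}=1$ and $m_H=n-1$ the *thin network*. Its number of parameters is
$$
(m_x+1)+2(H-2)+2(n-1)+nm_y=N+2n+m_x+2H-5 .
$$

**Lemma 2.** *Fix $S\in\mathcal S_n$. Under Assumption 2, almost surely at $\theta^0$, any initial sequence of width-one layers maps distinct inputs to distinct numbers. In the thin network, almost surely, every assignment of outputs to the distinct inputs is realized by some output layer.*

*Proof.* A Gaussian projection separates finitely many points almost surely. The later scalar weights are nonzero, and $\sigma$ is injective. This proves the first claim.

Let $\xi_1,\dots,\xi_{n'}$, with $n'\le n$, be the distinct values of $x^{(H-1)}$. Suppose that $\sum_i\lambda_i\sigma(v\xi_i+\beta)=0$ for all $(v,\beta)$. Differentiating in $v$ at $(0,z_*)$ gives $\sum_i\lambda_i\xi_i^q=0$ for all $q\ge0$, so $\lambda=0$.

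By analyticity, the vector of outputs of a random neuron therefore avoids any fixed proper subspace of $\mathbb R^{n'}$ almost surely. Starting from the constant vector and adding the $n-1$ neurons one at a time, we obtain a spanning set. ∎

### A. Proof of Theorem 1

Put $L=\lceil\log_2(6/\delta)\rceil$, $\Lambda=r+L$ and $B=(\Lambda N)^{1/3}$.

Suppose first that $n\le9B^2$. Then the thin network satisfies (2). By Lemmas 1 and 2, with probability at least $1-\delta$, the vector $\theta^0$ and the inverse of the $n\times n$ matrix with rows $(x_i^{(H)},1)$ are bounded uniformly in $S$. On this event $J$ is uniformly smooth and strongly convex in the output layer. A small rate on that layer, with zero rates elsewhere, proves the theorem.

From now on let $n>9B^2$. Cubing gives $n>\Lambda^2m_y^2$, and hence $B>\Lambda m_y$.

#### 1) Architecture and learning rates

Set
$$
p=\lceil B/m_y\rceil,\qquad m=pm_y,\qquad k=\lfloor n/p\rfloor-2,\qquad P=n-kp .
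$$
Then $B\le m\le2B$, $k\ge1$ and $2p\le P<3p$. The first $H-3$ layers have width one. The remaining hidden layers are as follows.

- Layer $H-2$ has *feature neurons* $l=0,\dots,k$.
- Layer $H-1$ has *memory neurons* $j=0,\dots,m$, and $L$ further neurons called *relays*, indexed by $s$.
- Layer $H$ has *read-out neurons* $(a,\nu)$ for $1\le a\le m_y$ and $1\le\nu\le P$, *anchors* $\iota=1,\dots,L$, and one *trigger*, denoted $*$.

These names only serve to assign learning rates. All layers are fully connected and have the Gaussian initialization.

We have $mk\le N$ and $\Lambda k\le\Lambda N/B=B^2$. The first $H-3$ layers have at most $m_x+2H$ parameters. Layer $H-2$ has $(k+1)(r+1)=O(B^2)$, and layer $H-1$ has $(m+1+L)(k+2)\le N+O(B^2)$. The last two layers have $O(B^2)$ parameters, because $m_{H-1},m_H,m_y=O(B)$. These constants are universal, so (2) holds.

Write $\xi_i=x_i^{(H-3)}\in\mathbb R^r$. Let $v_l,\beta_l$ be the weight vector and bias of feature neuron $l$. Put $W=W^{(H-1)}$, $U=W^{(H)}$ and $V=W^{(H+1)}$. The labels will be fitted by $w=(w_{\rm out},w_{\rm mem})$, where
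$$
w_{\rm out}=(V_{a,(a,\nu)})_{a,\nu},\qquad w_{\rm mem}=(W_{jl})_{1\le j\le m,\ 1\le l\le k}.
$$
The vector $w$ has exactly $Pm_y+mk=N$ coordinates.

The rates depend on two large numbers. We choose $R$ first, and then $X$ in terms of $R$.

| Coordinates | Rate |
|---|---|
| $V_{1*}$ (trigger to first output) | $X^4$ |
| bias of the trigger | $X^{-1}$ |
| $U_{\iota s}$ (relays to anchors) | $R^\iota X^{-1}$ |
| $W_{sl}$ (features to relays) | $X^{-4}$ |
| $\beta_0$ | $X^{-14}$ |
| $\beta_l$, $l\ge1$ | $RX^{-14}$ |
| $V_{a\iota}$ (anchors to outputs) | $e^{R^{2L+1}}X^{-14}$ |
| $w_{\rm out}$ | $X^{-12}$ |
| $w_{\rm mem}$ | $X^{-13}$ |
| all others | $X^{-15}$ |

We call the coordinates in the last three rows *quiet*. The *core network* is obtained by deleting the relays and the trigger while keeping the factors $m_l^{-1/2}$.

#### 2) Nondegeneracy at initialization

Let $b=(b^{(H-1)}_j)_{0\le j\le m}$ and $u=(W_{j0})_{0\le j\le m}$. In the core network, the output of a read-out neuron or anchor $h$ is the following function of the memory preactivations $z\in\mathbb R^{m+1}$:
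$$
\psi_h(z)=m_H^{-1/2}\,\sigma\Big(b^{(H)}_h+m_{H-1}^{-1/2}\sum_{j=0}^mU_{hj}\sigma(z_j)\Big).
$$
For $\alpha\in\mathbb R^{Pm_y}$, define $D_\alpha:\mathbb R^{m+1}\to\mathbb R^{m_y}$ by $(D_\alpha)_a=\sum_\nu\alpha_{a\nu}\psi_{(a,\nu)}$.

Let $[\lambda^q]$ denote the $q$-th Taylor coefficient at $\lambda=0$. For an analytic map $D:\mathbb R^{m+1}\to\mathbb R^{m_y}$, put
$$
\mathcal T[D]=\big([\lambda^q]D(b+\lambda u)\big)_{0\le q<P}\in\mathbb R^{Pm_y},
$$
$$
\mathcal Q[D]=\big([\lambda^q]\partial_jD(b+\lambda u)\big)_{0\le q<p,\ 1\le j\le m}\in\mathbb R^{m\times m}.
$$
We need three kinds of square matrices.

- $T$ is the matrix of the linear map $\alpha\mapsto\mathcal T[D_\alpha]$.
- When $T$ is invertible, let $\alpha^\iota$ solve $\mathcal T[\psi_\iota\mathbf 1+D_{\alpha^\iota}]=0$, and put $Q^\iota=\mathcal Q[\psi_\iota\mathbf 1+D_{\alpha^\iota}]$.
- With $\bar g_{il}=\exp(\kappa\, v_l\cdot\xi_i)$, let $E$ be the $n\times n$ matrix whose columns are
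$$
(\bar g_{i0}^{\,q})_i\quad(0\le q<P),\qquad(\bar g_{il}\,\bar g_{i0}^{\,q})_i\quad(1\le l\le k,\ 0\le q<p).
$$

By Cramer's rule, the entries of $(\det T)Q^\iota$ extend analytically to all $\theta$. Hence
$$
\Delta(S,\theta)=\det E\cdot\det T\cdot\prod_{\iota=1}^L\det\big((\det T)Q^\iota\big)
$$
is jointly continuous, and is analytic in $\theta$. It involves only quiet coordinates.

**Lemma 3.** *For each $S\in\mathcal S_{n,\gamma}$, we have $\Delta(S,\theta^0)\ne0$ almost surely.*

*Proof.* It suffices to show that each factor is nonzero somewhere.

For $E$, use Lemma 2 to make the $\xi_i$ distinct, and choose $v$ so that the numbers $v\cdot\xi_i$ are distinct. Take $v_0=v$ and $v_l=(P+(l-1)p)v$ for $l\ge1$. Then $E$ is a Vandermonde matrix with distinct nodes $\bar g_{i0}$ and exponents $0,\dots,n-1$.

For $T$ and $Q^\iota$, take $b=z_*\mathbf 1$ and $u=(1,0,\dots,0)$. Label the memory neurons $1,\dots,m$ by the pairs $(a,\nu)$ with $1\le\nu\le p$. Set
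$$
U_{(a,\nu),0}=\nu\sqrt{m_{H-1}}\quad(\nu\le P),\qquad U_{(a,\nu),(a,\nu)}=\sqrt{m_{H-1}}\quad(\nu\le p),
$$
and set all other entries of $U$ to zero. Choose the biases of layer $H$ so that its preactivations equal $z_*$ at $z=b$. With $\upsilon=\sigma(z_*+\lambda)-\sigma(z_*)$, we then have
$$
\sqrt{m_H}\,\psi_{(a,\nu)}(b+\lambda u)=\sigma(z_*+\nu\upsilon),\qquad\sqrt{m_H}\,\psi_\iota\equiv\sigma(z_*).
$$
Since $\sigma'(z_*)\ne0$, the Taylor coefficients in $\lambda$ and in $\upsilon$ are related by an invertible triangular matrix. We may therefore expand in $\upsilon$.

After this change, and up to a nonzero factor, $T$ is block diagonal in $a$ with blocks
$$
\big(\sigma^{(q)}(z_*)\,\nu^q/q!\big)_{0\le q<P,\ 1\le\nu\le P}.
$$
These are Vandermonde matrices with rescaled rows, so they are invertible.

The identity $\sum_{\nu=0}^P(-1)^\nu\binom P\nu\nu^q=0$ for $0\le q<P$ gives $\alpha^\iota_{a\nu}=(-1)^\nu\binom P\nu\neq0$. Up to a nonzero factor, $Q^\iota$ then becomes block diagonal with blocks
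$$
\big(\alpha^\iota_{a\nu}\,\sigma^{(q+1)}(z_*)\,\nu^q/q!\big)_{0\le q<p,\ 1\le\nu\le p}.
$$
These are invertible for the same reason. ∎

Define the *good event* by the following conditions at $\theta^0$.

- **(G1)** $\|\theta^0\|\le K_0$ and $|\Delta(S,\theta^0)|\ge\tau$.
- **(G2)** The numbers $|V_{a\iota}|$, $|U_{*s}|$ and $|\partial J/\partial V_{1*}|$ are all at least $\tau$.
- **(G3)** Both signs occur among the $V_{1\iota}$, and $U_{*s}<0$ for some relay $s$.

Condition (G3) fails with probability at most $3\cdot2^{-L}\le\delta/2$. Choose $K_0$ so that $\mathbb P(\|\theta^0\|>K_0)\le\delta/4$.

Condition on all coordinates other than $V_{1*}$, and suppose that their norm is at most $K_0$. The outputs of the trigger are then bounded below by a positive constant. By strong convexity, $\partial J/\partial V_{1*}$ increases in $V_{1*}$ with slope bounded below. It therefore lies in $[-\tau,\tau]$ with probability $O(\tau)$.

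Together with Lemmas 1 and 3, this gives a $\tau>0$, independent of $S$ and of the loss, for which the good event has probability at least $1-\delta$. We work on this event from now on.

**Conventions.** The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, may depend on the fixed quantities of the theorem. They do not depend on $S$, the loss, $\theta^0$, $R$ or $X$. We use $\asymp$ only between positive quantities. A constant $C_R$ may also depend on $R$. The symbol $o(1)$ means convergence to zero as $X\to\infty$ with $R$ fixed, uniformly in $S$, the loss and $\theta^0$.

#### 3) The first three steps

The next lemma describes the burst.

**Lemma 4.** *Let $R$ be large, and let $X$ be large in terms of $R$. There is an anchor $\iota^*$ such that, with $Y=R^{2\iota^*}$ and $A=Ye^{R^{2L+1}}$, the following hold at $\theta^3$.*

- *(a) $-\beta_0\asymp Y$, and $-\beta_l\asymp RY$ for $l\ge1$.*
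- *(b) For every $a$, $|V_{a\iota^*}|\asymp A$, and $|V_{a\iota}|\le CA/R$ for $\iota\ne\iota^*$.*
- *(c) Every quiet coordinate is within $o(1)$ of its initial value.*
- *(d) Every $W_{sl}$ is at most $-cX^4$, and the bias of the trigger is at most $-cX^7$.*

*Moreover, $\|\theta^t\|\le X^{11}$ for $t\le3$.*

*Proof.* For a hidden neuron $h$, let $\phi_{ih}$ be its output on $x_i$. Let $\phi'_{ih}$ and $\Gamma_{ih}$ be the derivatives of this output and of $\ell(f(x_i,\theta),y_i)/n$, respectively, with respect to its preactivation. Put $e_{ia}=\partial_a\ell(f(x_i,\theta),y_i)/n$. In layers $H$, $H-1$ and $H-2$, backpropagation gives
$$
\Gamma_{ih}=\phi'_{ih}\sum_aV_{ah}e_{ia},\qquad
\Gamma_{ij}=\phi'_{ij}\sum_hU_{hj}\Gamma_{ih},\qquad
\Gamma_{il}=\phi'_{il}\sum_jW_{jl}\Gamma_{ij}, \tag{3}
$$
where $h$ and $j$ range over entire layers. The derivative of $J$ in the bias of a neuron $h$ is $\sum_i\Gamma_{ih}$. Its derivative in the weight from $h'$ to $h$ is $\sum_i\Gamma_{ih}\phi_{ih'}$, and $\partial J/\partial V_{ah}=\sum_ie_{ia}\phi_{ih}$.

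A softplus neuron with preactivation $z$ always has $0<\phi'\le1$ and $0<\phi\le C(1+|z|)$. If $z=O(1)$, then $\phi,\phi'\asymp1$. If $z\ge1$, then $\phi\asymp z$ and $\phi'\asymp1$.

If $z\le-cX^4$, we call the neuron *silent*. Its output and the first two derivatives of its output in $z$ are then $O(e^{-cX^4})$. All weights below are polynomially bounded in $X$, so silent neurons contribute only $O(e^{-X})$ to outputs and gradients.

*Step 1.* All gradients at $\theta^0$ are $O(1)$. By (G2), after the step $\varsigma V_{1*}\asymp X^4$ for some sign $\varsigma\in\{\pm1\}$. Every other coordinate moves by $o(1)$.

*Step 2.* At $\theta^1$, all hidden preactivations are $O(1)$. By (1), $\varsigma e_{i1}\asymp X^4$ for every $i$, and $e_{ia}=O(1)$ for $a\ne1$. Thus (3) and (G2) give
$$
\Gamma_{i*}\asymp X^8,\qquad \varsigma\,\mathrm{sgn}(V_{1\iota})\,\Gamma_{i\iota}\asymp X^4,\qquad \Gamma_{i,(a,\nu)}=O(X^4),\qquad \mathrm{sgn}(U_{*s})\,\Gamma_{is}\asymp X^8 .
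$$
All gradients are $O(X^8)$.

Call a relay *on* if $U_{*s}<0$, and call an anchor *on* if $\varsigma V_{1\iota}<0$. Call the others *off*. By (G3), at least one relay and one anchor are on. At $\theta^2$ we obtain the following.

- The bias of the trigger is at most $-cX^7$, and $V_{1*}=O(X^8)$.
- For all $l$, we have $W_{sl}\asymp X^4$ if $s$ is on, and $-W_{sl}\asymp X^4$ if $s$ is off.
- For all $s$, we have $U_{\iota s}\asymp R^\iota X^3$ if $\iota$ is on, and $-U_{\iota s}\asymp R^\iota X^3$ if $\iota$ is off.

All other coordinates have moved by $o(1)$.

*Step 3.* At $\theta^2$, the feature and memory neurons still have preactivations $O(1)$. Since the features are positive, the on relays have outputs $\asymp X^4$ and the off relays are silent. It follows that an on anchor $\iota$ has output $\asymp R^\iota X^7$, while the off anchors and the trigger are silent. The read-out neurons have outputs $O(X^4)$.

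Let $\iota^*$ be the largest index of an on anchor. By (G2),
$$
f(x_i,\theta^2)_a=V_{a\iota^*}\phi_{i\iota^*}\,(1+O(1/R)).
$$
Hence (1) gives $\mathrm{sgn}(V_{a\iota^*})\,e_{ia}\asymp R^{\iota^*}X^7$ for all $i$ and $a$. Therefore $\Gamma_{i\iota^*}\asymp R^{\iota^*}X^7$. At every other neuron of layer $H$, and at every memory neuron, $\Gamma=O(R^{\iota^*}X^7)$.

For an on relay $s$ and a feature neuron $l$, equation (3) now gives
$$
\Gamma_{is}=\phi'_{is}\big(U_{\iota^*s}\Gamma_{i\iota^*}+O(YX^{10}/R)\big)\asymp YX^{10},
$$
$$
\Gamma_{il}=\phi'_{il}\Big(\sum_{s\text{ on}}W_{sl}\Gamma_{is}+O(R^{\iota^*}X^7)\Big)\asymp YX^{14}.
$$
In particular, all feature biases receive positive gradients. Multiplying by their rates proves (a).

We also have $|\partial J/\partial V_{a\iota^*}|\asymp YX^{14}$, and $\partial J/\partial V_{a\iota}=O(YX^{14}/R)$ for $\iota\ne\iota^*$. This proves (b).

The gradients in $w_{\rm out}$, in $w_{\rm mem}$ and in the remaining quiet coordinates are $O(YX^{11})$, $O(YX^7)$ and $O(YX^{14})$, respectively. Their rates are $X^{-12}$, $X^{-13}$ and $X^{-15}$. This proves (c).

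For an on relay, each $W_{sl}$ decreases by an amount $\asymp YX^6$, which far exceeds its current value. The incoming weights of the off relays and the bias of the trigger move by $o(1)$. This proves (d).

Finally, $U_{\iota s}$ moves by $O(R^{2L}X^{10})$. Together with the preceding estimates, this gives the bound on $\|\theta^t\|$. ∎

#### 4) A trapping region for the core network

Let $\bar f(x,w)$ and $\bar J(w)$ be the output and objective of the core network, with all coordinates other than $w$ fixed at their values in $\theta^3$. For a product $\mathcal B$ of two ellipsoids, let $\mathcal B/2$ be the set obtained by shrinking $\mathcal B$ by one half about its center.

**Lemma 5.** *Let $R$ be large, and let $X$ be large in terms of $R$. There is a product $\mathcal B\subset\mathbb R^N$ of two closed ellipsoids, with semi-axes in $[1/C_R,C_R]$ and center of norm at most $C_R$, such that the following hold.*

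- *(i) On $\mathcal B$, the Jacobian of $w\mapsto(\bar f(x_i,w))_i$ has smallest singular value at least $1/C_R$.*
- *(ii) The function $\bar J(\cdot,w^3_{\rm mem})$ is $(1/C_R)$-strongly convex. Its minimizer $w^\dagger_{\rm out}$ satisfies $w^\dagger:=(w^\dagger_{\rm out},w^3_{\rm mem})\in\mathcal B/2$.*
- *(iii) If $w\in\mathcal B$ and $\bar J(w)\le\bar J(w^\dagger)+1$, then $w\in\mathcal B/2$.*

*Proof.* We evaluate the objects of part 2 at $\theta^3$. By (G1) and Lemma 4(c), $|\Delta(S,\theta^3)|\ge\tau/2$, and each factor of $\Delta$ is $O(1)$. Hence $E$, $T$, $Q^{\iota^*}$ and their inverses are $O(1)$.

*Scales.* Put $\varepsilon_l=e^{\kappa\beta_l}/(\kappa\sqrt{k+1})$ and $\varepsilon=\varepsilon_0$. The output of feature neuron $l$ on $x_i$ is $\varepsilon_lg_{il}$, where $g_{il}=\bar g_{il}+O(\varepsilon_l)$. Lemma 4 gives
$$
e^{-CY}\le\varepsilon\le e^{-cY},\qquad \varepsilon_l\le e^{-cRY}\ \ (l\ge1),\qquad A^{-1}\le e^{-RY}.
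$$
Thus $\varepsilon\to0$ as $R\to\infty$, and for large $R$,
$$
\varepsilon_l\le\varepsilon^P\quad(l\ge1),\qquad A^{-1}\le\varepsilon^P. \tag{4}
$$
Let $\tilde E$ be the matrix $E$ with $g_{il}$ in place of $\bar g_{il}$. Then $\tilde E$ and $\tilde E^{-1}$ are $O(1)$.

*Coordinates.* We rescale the weights and the residuals by
$$
\alpha_{a\nu}=\frac{V_{a,(a,\nu)}}{V_{a\iota^*}},\qquad \omega_l=\varepsilon_l\,(W_{jl}-W^3_{jl})_{1\le j\le m}\ \ (l\ge1),\qquad F_{ia}=\frac{\bar f(x_i,w)_a-y_{ia}}{V_{a\iota^*}} .
$$
By (1) and Lemma 4(b),
$$
cA^2\|F\|^2\le\bar J\le CA^2\|F\|^2. \tag{5}
$$

Define $G:\mathbb R^{m+1}\to\mathbb R^{m_y}$ by $G_a=\sum_\iota(V_{a\iota}/V_{a\iota^*})\psi_\iota$. Let $\bar\alpha$ solve $\mathcal T[G+D_{\bar\alpha}]=0$, and put $Q(\alpha)=\mathcal Q[G+D_\alpha]$. Define
$$
\mathcal B=\{w:\ \|\alpha-\bar\alpha\|\le\varepsilon^{1/2},\ \ \|\omega\|\le\varepsilon^{P-p}\}.
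$$
By Lemma 4(b), $\bar\alpha=\alpha^{\iota^*}+O(1/R)$. On $\mathcal B$ we thus have $Q(\alpha)=Q^{\iota^*}+O(1/R+\varepsilon^{1/2})$, and so $Q(\alpha)^{-1}=O(1)$. The numbers $\varepsilon_l$ and $|V_{a\iota^*}|$ lie in $[1/C_R,C_R]$, which gives the stated bounds on the size of $\mathcal B$.

*Expansion.* Regard $\omega_l$ as a vector in $\mathbb R^{m+1}$ whose coordinate $0$ vanishes. The memory preactivation on $x_i$ is
$$
z_i=b+\varepsilon g_{i0}u+\sum_{l\ge1}g_{il}\omega_l+\sum_{l\ge1}\varepsilon_lg_{il}(W^3_{jl})_{0\le j\le m}.
$$
By (4), the last sum is a constant of size $O(\varepsilon^P)$.

The difference $F_i-(G+D_\alpha)(z_i)$ comes from the labels, the output biases, and the weights $V_{a,(a',\nu)}$ with $a'\ne a$. These are $O(1)$ and are divided by $V_{a\iota^*}$. Hence this difference and its first derivatives in $(\alpha,\omega)$ are $O(A^{-1})=O(\varepsilon^P)$ on $\mathcal B$.

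Write $T_q$ and $Q_q(\alpha)$ for the blocks of rows belonging to $\lambda^q$. For small $\lambda$ and small $z'\in\{0\}\times\mathbb R^m$, Taylor's theorem gives
$$
(G+D_\alpha)(b+\lambda u+z')=\sum_{q<P}\lambda^qT_q(\alpha-\bar\alpha)+\sum_{q<p}\lambda^qQ_q(\alpha)z'+\text{remainder}.
$$
The remainder is affine in $\alpha$. It and its $\alpha$-derivative are $O(|\lambda|^P+|\lambda|^p\|z'\|+\|z'\|^2)$. Its $z'$-derivative is $O(|\lambda|^p+\|z'\|)$.

Apply this with $\lambda=\varepsilon g_{i0}$ and $z'=\sum_{l\ge1}g_{il}\omega_l=O(\varepsilon^{P-p})$. Define $\chi\in(\mathbb R^{m_y})^n$ by the blocks
$$
\chi_q=\varepsilon^qT_q(\alpha-\bar\alpha)\quad(q<P),\qquad\chi_{lq}=\varepsilon^qQ_q(\alpha)\omega_l\quad(1\le l\le k,\ q<p).
$$
Since $P\ge2p$, we obtain on $\mathcal B$
$$
F=\tilde E\chi+\rho,\qquad\|\rho\|+\|\partial_\alpha\rho\|\le C\varepsilon^P,\qquad\|\partial_\omega\rho\|\le C\varepsilon^p. \tag{6}
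$$
Here $\tilde E$ acts on each output coordinate separately.

*Proof of (i).* Let a dot denote the derivative in a direction $(\dot\alpha,\dot\omega)$. From $\dot\chi_q=\varepsilon^qT_q\dot\alpha$ we get
$$
\|\dot\alpha\|\le C\varepsilon^{1-P}\|\dot\chi\|.
$$
Next, $Q(\alpha)\dot\omega_l=(\varepsilon^{-q}\dot\chi_{lq})_{q<p}-\mathcal Q[D_{\dot\alpha}]\,\omega_l$. Therefore
$$
\|\dot\omega\|\le C\varepsilon^{1-p}\|\dot\chi\|+C\varepsilon^{P-p}\|\dot\alpha\|\le C\varepsilon^{1-p}\|\dot\chi\|.
$$
These two bounds and (6) give $\|\dot\rho\|\le C\varepsilon\|\dot\chi\|$. For large $R$ it follows that
$$
\|\dot F\|\ge c\|\dot\chi\|\ge c\,\varepsilon^{P-1}\|(\dot\alpha,\dot\omega)\|. \tag{7}
$$
Undoing the rescaling proves (i).

*Proof of (ii).* The map $\alpha\mapsto F(\alpha,0)$ is affine on all of $\mathbb R^{Pm_y}$. By (7), its linear part has smallest singular value at least $c\varepsilon^{P-1}$. This gives strong convexity.

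By (6), $\|F(\bar\alpha,0)\|\le C\varepsilon^P$. By (5), the minimizer $\alpha^\dagger$ then also satisfies $\|F(\alpha^\dagger,0)\|\le C\varepsilon^P$. Hence $\|\alpha^\dagger-\bar\alpha\|\le C\varepsilon\le\varepsilon^{1/2}/2$.

*Proof of (iii).* By (4) and (5), the hypothesis gives
$$
\|F\|^2\le C\varepsilon^{2P}+CA^{-2}\le C\varepsilon^{2P}.
$$
By (6), $\|\chi\|\le C\varepsilon^P$. Since $T^{-1}$ and $Q(\alpha)^{-1}$ are $O(1)$, we conclude that $\|\alpha-\bar\alpha\|\le C\varepsilon$ and $\|\omega\|\le C\varepsilon^{P-p+1}$. For large $R$, this places $w$ in $\mathcal B/2$. ∎

#### 5) Convergence

We can now finish the proof of Theorem 1. Fix $R$ so that Lemmas 4 and 5 apply. From here on, constants may depend on $R$, but not on $X$.

Write $\theta=(w,\vartheta)$. Let $\mathcal D$ be the convex set
$$
\mathcal D=\{\theta:\ \|w-w^\dagger\|\le C_0,\ \ \|\vartheta-\vartheta^3\|\le1\},
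$$
where the constant $C_0$ exceeds $1+\mathrm{diam}\,\mathcal B+\|w^3-w^\dagger\|$.

On $\mathcal D$, all coordinates of the core network are $O(1)$, and the features are bounded below by a positive constant. By Lemma 4(c) and (d), the relays and the trigger are silent throughout $\mathcal D$. Hence the outputs of the full and core networks differ by $O(e^{-X})$ on $\mathcal D$, and so do their first two derivatives in $\theta$. The core outputs have bounded first and second derivatives, and do not depend on the deleted coordinates. This has three consequences.

First, $J=O(1)$ on $\mathcal D$. By (1), the partial derivatives of $J$ are $O(\sqrt J)$ in the core coordinates and $O(e^{-X}\sqrt J)$ in the deleted ones. Put $J_t=J(\theta^t)$. If $\theta^t\in\mathcal D$, then
$$
\begin{aligned}
\|w^{t+1}_{\rm out}-w^t_{\rm out}\|&\le CX^{-12}\sqrt{J_t},\\
\|w^{t+1}_{\rm mem}-w^t_{\rm mem}\|&\le CX^{-13}\sqrt{J_t},\\
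\|\vartheta^{t+1}-\vartheta^t\|&\le CX^{-14}\sqrt{J_t}.
\end{aligned} \tag{8}
$$

Second, in the variables $\theta_j/\sqrt{\eta_j}$ the algorithm is gradient descent with unit step. In these variables the first two derivatives of the outputs are $o(1)$, so the gradient of $J$ is $1$-Lipschitz on $\mathcal D$. Whenever $\theta^t,\theta^{t+1}\in\mathcal D$, it follows that
$$
J_{t+1}\le J_t-\tfrac12\sum_{j=1}^d\eta_j\big(\partial_jJ(\theta^t)\big)^2\le J_t-\tfrac12X^{-13}\|\nabla_wJ(\theta^t)\|^2. \tag{9}
$$

Third, suppose that $\theta\in\mathcal D$ and $\|\vartheta-\vartheta^3\|\le X^{-1/2}$. Then the outputs and their $w$-derivatives are within $o(1)$ of those of $\bar f$. In particular, $J(\theta)=\bar J(w)+o(1)$. If also $w\in\mathcal B$, then Lemma 5(i) and (1) give
$$
\|\nabla_wJ(\theta)\|^2\ge cJ(\theta). \tag{10}
$$

*Entering the trapping region.* Let $t_1=\lceil X^{25/2}\rceil$. Suppose that $\theta^3,\dots,\theta^t\in\mathcal D$ for some $t<t_1$. By (8), up to time $t+1$, the vector $w_{\rm mem}$ has moved by $O(X^{-1/2})$ since time $3$, and $\vartheta$ has moved by $O(X^{-3/2})$. Thus
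$$
\nabla_{w_{\rm out}}J(\theta^t)=\nabla_{w_{\rm out}}\bar J(w^t_{\rm out},w^3_{\rm mem})+o(1).
$$
The function $\bar J(\cdot,w^3_{\rm mem})$ is smooth and strongly convex with constants independent of $X$. A gradient step of size $X^{-12}$ on it is therefore a contraction with factor $1-cX^{-12}$. Hence
$$
\|w^{t+1}_{\rm out}-w^\dagger_{\rm out}\|\le(1-cX^{-12})\|w^t_{\rm out}-w^\dagger_{\rm out}\|+o(1)X^{-12}.
$$
Iterating gives
$$
\|w^{t+1}_{\rm out}-w^\dagger_{\rm out}\|\le(1-cX^{-12})^{t-2}\|w^3_{\rm out}-w^\dagger_{\rm out}\|+o(1).
$$
So $\theta^{t+1}\in\mathcal D$, and the argument continues up to time $t_1$. At that time $w^{t_1}=w^\dagger+o(1)$ and $J_{t_1}=\bar J(w^\dagger)+o(1)$. By Lemma 5(ii) and (iii), $w^{t_1}\in\mathcal B/2$.

*Staying in the trapping region.* We prove by induction that, for all $t\ge t_1$,
$$
w^t\in\mathcal B/2,\qquad\|\vartheta^t-\vartheta^3\|\le X^{-1/2},\qquad J_t\le(1-cX^{-13})^{t-t_1}J_{t_1}. \tag{11}
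$$
These statements hold at $t_1$. Assume them up to time $t$.

By (8), the next step has length $o(1)$. Hence $w^{t+1}\in\mathcal B$ and $\theta^{t+1}\in\mathcal D$. Inequalities (9) and (10) give the third statement at time $t+1$.

Summing (8) gives the second statement:
$$
\|\vartheta^{t+1}-\vartheta^3\|\le CX^{-14}\Big(t_1+\sum_{j\ge0}(1-cX^{-13})^{j/2}\Big)\le \frac CX\le X^{-1/2}.
$$
Consequently,
$$
\bar J(w^{t+1})\le J_{t+1}+o(1)\le J_{t_1}+o(1)\le\bar J(w^\dagger)+1 .
$$
Lemma 5(iii) now gives $w^{t+1}\in\mathcal B/2$, which completes the induction.

Finally, fix a sufficiently large $X$. All requirements on $R$ and $X$ were uniform in the dataset, the loss, and $\theta^0$ in the good event. Thus $\eta$ depends on none of them.

Lemma 4 and the inclusion $\theta^t\in\mathcal D$ for $t\ge3$ bound all iterates uniformly. Together with (11), this gives $\|\theta^t\|\le K$ and $J_t\le Ke^{-t/K}$ for a uniform $K$. By (8), the step lengths are summable, so $\theta^t$ converges to a point with $J=0$. ∎

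### B. Proof of Theorem 2

We use the thin network and, as in [5], train only its output layer. Since $\sigma$ is $1$-Lipschitz,
$$
\mathbb E\|x_i^{(l)}\|^2\le2\sigma(0)^2+2c_w\,\mathbb E\|x_i^{(l-1)}\|^2+2c_b .
$$
By Markov's inequality, with probability at least $1-\delta/2$,
$$
\frac1n\sum_i\big(1+\|x_i^{(H)}\|^2\big)\le c_z,
$$
where $c_z$ depends only on $\sigma,c_w,c_b,H,\delta$. For bounded $\sigma$, we may take $c_z=1+\sup\sigma^2$.

On this event, $J$ is a convex function of the output layer $w$, and its gradient is $c_z\zeta$-Lipschitz. By Lemma 2, this function almost surely attains the value $J^*$, even if some inputs coincide. Let $w^*$ be its minimizer nearest to $w^0$, so that $\|w^0-w^*\|^2\le c_r$.

Use the rate $1/(c_z\zeta)$ on the output layer and zero elsewhere. The standard estimate for gradient descent on a smooth convex function, derived for example in [5, Section IV-A], is
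$$
t\,\big(J(\theta^t)-J^*\big)\le\frac{c_z\zeta}2\big(\|w^0-w^*\|^2-\|w^t-w^*\|^2\big).
$$
Hence $J(\theta^t)\le J^*+\epsilon$ once $t\ge c_zc_r\zeta/(2\epsilon)$.

The same estimate gives $\|\theta^t\|\le\|\theta^0\|+2\|w^0-w^*\|$ for all $t$. The right side is finite almost surely. We may therefore choose $c_\theta$, independently of $\epsilon$, so that its square is at most $c_\theta$ with probability at least $1-\delta/2$. ∎

### C. Proof of Proposition 1

Fix $n$ distinct inputs that are admissible in the case considered. For every choice of labels, there are parameters in a bounded set with arbitrarily small loss. By compactness, some parameter vector has zero loss. The image of the smooth map $\theta\mapsto(f(x_i,\theta))_i$ therefore contains $[-1,1]^N$.

A smooth image of $\mathbb R^d$ in $\mathbb R^N$ has measure zero when $d<N$. Hence $d\ge N$. The bound $d\ge m_x+2H$ holds because every width is at least one. This proves the first claim.

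For the second claim, take equally spaced inputs on the unit circle in the first two coordinates. They are $2\sin(\pi/n)$-separated. The outputs do not depend on the remaining $m_1(m_x-2)$ weights of the first layer, so the same argument gives $d-m_1(m_x-2)\ge N$.

For the third claim, suppose that the hidden layers are frozen and $m_H\le n-2$. For each $\theta^0$, the reachable outputs lie in a proper linear subspace of $\mathbb R^N$. By Fubini's theorem, for almost every choice of labels we have $\inf_tJ(\theta^t)>0$ almost surely. This contradicts the assumed property. Thus $m_H\ge n-1$, and the network has at least as many parameters as the thin network. ∎

## V. Conclusions

For deep softplus networks, gradient descent from independent Gaussian weights needs asymptotically no more parameters than are required for an interpolating network to exist. The guarantee covers every separated dataset and uses a single vector of learning rates that is constant in time. For general analytic activations and smooth convex losses, the smallest trainable size has order $nm_y+m_x+H$, with no logarithmic factor.

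Our proof of the constant $1$ uses both tails of the softplus function and at least three hidden layers. It does not determine the constant for bounded activations, for two hidden layers, or for a single scalar learning rate. It also leaves open whether the same size suffices, from the same initialization, with a polynomial number of steps.
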